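\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
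\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Trace}{Trace}

\begin{document}

\title[A short error analysis of the random deep splitting method]{A short error analysis of the random deep splitting method\\ for nonlinear parabolic PDEs and PIDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the full error estimate of Neufeld, Schmocker, and Wu \cite{NSW} for the random deep splitting method, in a corrected form. The main step is a leave-one-out argument: we add the test path to the training paths and run the whole backward recursion again. This controls the generalization error by elementary properties of orthogonal projections. A single stability inequality controls both time discretization and truncation. The proof uses no covering numbers, no auxiliary PIDEs, and no Lipschitz or H\"older estimates for the solution. Three counterexamples explain the corrections: the output has to be truncated, the initial value needs moments matching the growth of the activation function, and the tail term in one intermediate bound has to be changed.
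\end{abstract}

\maketitle

\section{\textbf{Introduction}}

In this paper, we prove by elementary means that the random deep splitting method converges to the viscosity solution of a semilinear parabolic partial differential equation (PDE) or partial integro-differential equation (PIDE), with a bound that accounts for every source of error. The jumps may have infinite activity.

Deep splitting \cite{BBCJN} reduces such an equation to a sequence of regressions, solved backward in time. For fully trained networks, error estimates that leave the training error aside appear in \cite{GPW} for PDEs and in \cite{FK} for PIDEs of finite activity. Neufeld, Schmocker, and Wu \cite{NSW} draw the hidden layer at random, so that each regression is a linear least squares problem. Their main result \cite[Theorem~3.12]{NSW} bounds the total error by a truncation term, a discretization term, a statistical term, and an approximation term. Its proof goes through twelve auxiliary results. It also imports an Euler estimate \cite{NW}, universal approximation theorems \cite{NS1,NS2}, and the regression bound \cite[Theorem~11.3]{GKKW}, which rests on Vapnik--Chervonenkis theory.

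That theorem cannot be proved exactly as printed, because parts of it are false. The regression bound concerns a truncated estimator, independent observations, and their true regression function. In the algorithm, the responses depend on the previously trained network, and hence on all paths and on all earlier errors. We make the following three changes, and Section~\ref{SecEx} shows that the statement fails without each of them.
\begin{enumerate}[label=(\alph*)]
\item In the total error, the trained network is truncated at the level $\vartheta$ already used in training. The untruncated network can have infinite mean squared error for every width and sample size.
\item If the activation function grows like $|s|^\gamma$, the initial value is required to have a moment of order $2\gamma$. This is no additional condition for $\tanh$, for ReLU, or for deterministic initial values.
\item In the intermediate bound \cite[Theorem~3.12~(iii)]{NSW}, the tail of the approximating network is replaced by the tail of the regression targets plus the approximation error.
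\end{enumerate}
Otherwise we keep the full generality of \cite{NSW}. The same paths and the same hidden layer are used at all time steps. The total error is bounded by the same four terms, with explicit constants that depend neither on the dimension nor on the number of time steps.

The proof has three parts. First, we compare the truncated scheme directly with the solution evaluated along the underlying jump diffusion. A pointwise inequality shows that truncation is paid for once and not at every step, and orthogonality of martingale increments supplies all the time regularity we need. This replaces the regularity theory and the two families of auxiliary PIDEs in \cite[Sections~5.1--5.2]{NSW}. Arguing along the process is customary for backward SDEs \cite{Zhang,BE}. The moment and Euler estimates are known \cite{NSW,NW,GS}, and we include short proofs.

Second, we derive the universal approximation property, which is a special case of \cite{NS1,NS2}, from one Fourier computation. The computation is a form of the ridgelet reconstruction formula \cite{Candes,SM}.

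Third, we bound the generalization error. Once the test path is included among the training paths, symmetry identifies the test error with the error on the sample, where each regression is a contraction. Removing that path again has an effect governed by one diagonal entry of each projection matrix. Propagating errors in the empirical norm is standard in regression Monte Carlo \cite{LGW,GT}, where dependence and the passage to the true law are treated by covering numbers. For a single regression, the leave-one-out alternative is due to Forster and Warmuth \cite{FW} and, for truncated least squares, to Mourtada, Va\v{s}kevi\v{c}ius, and Zhivotovskiy \cite[Theorem~1]{MVZ}, whose argument is the closest to ours. Replacing a response by its own prediction is a device of \cite{CW}, and \cite{WLC} uses leave-one-out formulas to study the look-ahead bias in option pricing. Our contribution here is to carry the argument through the entire nonlinear recursion.

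Beyond textbook facts, we cite only the Feynman--Kac representation of \cite{NW}, which identifies the solution and is part of the setting in \cite{NSW}.

\subsection{Outline}
Section~\ref{SecAlg} recalls the algorithm. Section~\ref{SecMain} contains the assumptions and the results, Section~\ref{SecEx} the counterexamples, and Section~\ref{SecProof} the proofs.

\subsection{Notation}
We fix the dimension $d\in\N$ and omit it from the notation. We write $|\cdot|$ for Euclidean and Hilbert space norms, $\|\cdot\|_a$ for the norm of $L^a(\mathbb{P})$, and $\|\cdot\|:=\|\cdot\|_2$. Further, $s^+:=\max\{s,0\}$ and $T_\vartheta(s):=\max\{-\vartheta,\min\{s,\vartheta\}\}$ for $\vartheta\in[0,\infty]$. With the time horizon $T$, the number of steps $N$, and the constants $L,p$ of Assumption~\ref{AssCoef}, we put
\[
\wt{x}:=(d^p+|x|^2)^{1/2},\qquad h:=T/N,\qquad \ell:=L^{1/2},\qquad \lambda:=1+\ell h,\qquad \Lambda:=e^{\ell T}.
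\]
Note that $\wt{\cdot}\geq1$ is $1$-Lipschitz and that $\lambda^N\leq\Lambda$.

\section{\textbf{Derivation of the algorithm}}
\label{SecAlg}

Let $T>0$ and let $\nu$ be a L\'evy measure on $\R^d$. For continuous coefficients $\mu,\sigma,\eta$ with values in $\R^d,\R^{d\times d},\R^d$ and continuous real functions $f,g$, consider on $[0,T)\times\R^d$ the equation
\begin{equation}
\label{PIDE}
\begin{aligned}
&\partial_tu+\mu\cdot\nabla_xu+\tfrac12\Trace(\sigma\sigma^\top\operatorname{Hess}_xu)+f(t,x,u)\\
&\qquad+\int_{\R^d}\big(u(t,x+\eta_t(x,z))-u(t,x)-\eta_t(x,z)\cdot\nabla_xu(t,x)\big)\,\nu(dz)=0,\qquad u(T,\cdot)=g.
\end{aligned}
\end{equation}

\subsection{Feynman--Kac representation}
Let $W$ be a $d$-dimensional Brownian motion, $\pi$ a Poisson random measure with intensity $\nu(dz)\,dt$ and compensated version $\tilde\pi$, and $\xi$ an initial value, all independent. Let $X$ solve
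\begin{equation}
\label{SDE}
dX_t=\mu(t,X_{t-})\,dt+\sigma(t,X_{t-})\,dW_t+\int_{\R^d}\eta_t(X_{t-},z)\,\tilde\pi(dz,dt),\qquad X_0=\xi,
\end{equation}
and let $X^{t,x}$ be the solution started from $x$ at time $t$. The method discretizes the identity
\begin{equation}
\label{FK}
u(t,x)=\E\Big[g(X^{t,x}_T)+\int_t^Tf\big(s,X^{t,x}_s,u(s,X^{t,x}_s)\big)\,ds\Big].
\end{equation}

\subsection{Time discretization}
Fix $N,\cM\in\N$ and $\delta\in(0,1)$. Put $t_n:=nh$ and $E_\delta:=\{z:|z|\geq\delta\}$. Let $Z_{n,i}$ be i.i.d.\ with law $\nu(\cdot\cap E_\delta)/\nu(E_\delta)$ and independent of $(\xi,W,\pi)$. Define a Markov chain by $\cX_0:=\xi$ and
\begin{equation}
\label{Euler}
\begin{aligned}
\cX_{n+1}:={}&\cX_n+\mu(t_n,\cX_n)h+\sigma(t_n,\cX_n)(W_{t_{n+1}}-W_{t_n})\\
&+\int_{t_n}^{t_{n+1}}\!\!\int_{E_\delta}\eta_{t_n}(\cX_n,z)\,\pi(dz,ds)-\frac{h\,\nu(E_\delta)}{\cM}\sum_{i=1}^{\cM}\eta_{t_n}(\cX_n,Z_{n,i}),
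\end{aligned}
\end{equation}
where the second line is omitted if $\nu(E_\delta)=0$. For $\vartheta\in[0,\infty]$, let $\Phi^\vartheta_n(x,v):=T_\vartheta(v+hf(t_n,x,v))$. Using the transition kernels of the chain, define
\begin{equation}
\label{DP}
\cV^\vartheta_N:=g,\qquad \cV^\vartheta_n(x):=\E\big[\Phi^\vartheta_{n+1}\big(\cX_{n+1},\cV^\vartheta_{n+1}(\cX_{n+1})\big)\,\big|\,\cX_n=x\big].
\end{equation}
Thus $|\cV^\vartheta_n|\leq\vartheta$ for $n<N$, and $\cV_n:=\cV^\infty_n$ is the splitting approximation of $u(t_n,\cdot)$ used in \cite{NSW}. We denote the size of its largest regression target by
\[
Q^*:=\max_{1\leq n\leq N}\big|\cV_n(\cX_n)+hf(t_n,\cX_n,\cV_n(\cX_n))\big|.
\]

\subsection{Deep splitting with random neural networks}
Let $\cX^1,\dots,\cX^J$ be independent copies of the test path $\cX^0:=\cX$, independent of all the variables above. Let $(A_k,B_k)_{k\in\N}$ be i.i.d.\ in $\R^d\times\R$ and independent of everything else. We call this sequence the \emph{hidden layer}. For an activation function $\rho$ and a width $K\in\N$, put
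\[
U(y,x):=\sum_{k=1}^Ky_k\,\rho(A_k\cdot x-B_k),\qquad \cG_K:=\{U(y,\cdot):y\in\R^K\}.
\]
Given $\vartheta\in(0,\infty)$, the algorithm sets $U_N:=g$ and, for $n=N-1,\dots,0$, sets $U_n:=U(\Upsilon_n,\cdot)$ with
\begin{equation}
\label{LS}
\Upsilon_n\in\operatorname*{arg\,min}_{y\in\R^K}\ \sum_{j=1}^J\Big|U(y,\cX^j_n)-\Phi^\vartheta_{n+1}\big(\cX^j_{n+1},U_{n+1}(\cX^j_{n+1})\big)\Big|^2.
\end{equation}
This is the training rule with truncated responses prescribed in \cite[Theorem~3.12]{NSW}. Any measurable choice of minimizer is allowed.

\section{\textbf{Setting and main results}}
\label{SecMain}

\subsection{Assumptions and setting}
We regard $\beta(t,x):=(\mu(t,x),\sigma(t,x),\eta_t(x,\cdot))$ as an element of the Hilbert space $\R^d\times\R^{d\times d}\times L^2(\nu;\R^d)$. The first assumption collects \cite[Assumptions~3.1--3.5]{NSW}.

\begin{assumption}[Coefficients]
\label{AssCoef}
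There are $L,L_1,L_2,C_\eta,p,q_0>0$ such that, for all values of the arguments and all $\delta\in(0,1)$,
\begin{gather*}
T|f(t,x,v)-f(s,y,w)|+|g(x)-g(y)|\leq\ell\big(T|t-s|^{1/2}+T|v-w|+T^{-1/2}|x-y|\big),\\
|Tf(t,x,0)|^2+|g(x)|^2\leq L\wt{x}^2,\qquad|\beta(t,x)|^2\leq L\wt{x}^2,\qquad|\eta_t(x,z)|^2\leq Ld^p(1\wedge|z|^2),\\
|\beta(t,x)-\beta(t,y)|^2\leq L|x-y|^2,\qquad|\beta(t,x)-\beta(s,x)|^2\leq(L_1+L_2)|t-s|,\\
\int_{\R^d}(1\wedge|z|^2)\,\nu(dz)\leq C_\eta d^p,\qquad\int_{|z|\leq\delta}|\eta_t(x,z)|^2\,\nu(dz)\leq C_\eta d^p\delta^{q_0}(1+|x|^2).
\end{gather*}
Moreover, $|\eta_t(x,z)-\eta_t(y,z)|^2\leq C_d|x-y|^2(1\wedge|z|^2)$ for some $C_d$, the Jacobian $D_x\eta$ exists, and $|\det(I_d+\theta D_x\eta_t(x,z))|$ is bounded away from zero uniformly in $t,x,z$ and $\theta\in[0,1]$.
\end{assumption}

By \cite[Theorem~2.9~(ii)--(iv)]{NW}, under Assumption~\ref{AssCoef} equation \eqref{PIDE} has exactly one continuous viscosity solution $u$ with $\sup_{t,x}|u(t,x)|/\wt{x}<\infty$, and this solution satisfies \eqref{FK}. The last sentence of the assumption is needed only for this fact.

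\begin{assumption}[Networks and initial value]
\label{AssNet}
The function $\rho$ is continuous and not a polynomial, and $\sup_s|\rho(s)|/(1+|s|)^\gamma<\infty$ for some $\gamma>0$. The law of $(A_1,B_1)$ has full support. Finally, $\E|\xi|^q<\infty$ for some $q>2$, and $\E|\xi|^{2\gamma}<\infty$.
\end{assumption}

Only the condition $\E|\xi|^{2\gamma}<\infty$ is absent from \cite{NSW}, where the letter $q$ is used for both $q$ and $q_0$.

\subsection{Main results}

\begin{theorem}
\label{ThmMain}
Let Assumptions~\ref{AssCoef} and \ref{AssNet} hold. Let $C_0:=75$, and let $\widehat C,\overline C$ be the constants in \eqref{Constants}, which depend only on $q,T,L,L_1,L_2,C_\eta$. Let $N,\cM\in\N$ and $\delta,\varepsilon\in(0,1)$ satisfy $\cM\geq\delta^{-2}C_\eta d^p$, and put
\[
\fe:=N^{-1}+\delta^{q_0}d^p+\delta^{-2}d^p\cM^{-1}.
\]
Then there is $K_\varepsilon\in\N$ such that the following holds for all $K\geq K_\varepsilon$ and $n\in\{0,\dots,N-1\}$.
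\begin{enumerate}
\item\label{Main1} The time discretization error satisfies
\[
\E|u(t_n,X_{t_n})-\cV_n(\cX_n)|^2\leq\widehat C\,\E[\wt{\xi}^2]\,\fe.
\]
\item\label{Main2} There is an $\R^K$-valued measurable function $Y_n$ of the hidden layer whose approximation error satisfies
\[
\E|\cV_n(\cX_n)-U(Y_n,\cX_n)|^2\leq\varepsilon.
\]
\item\label{Main3} For all $J\in\N$ and $\vartheta\in(0,\infty)$, the generalization error satisfies
\[
\E\big|T_\vartheta(U(Y_n,\cX_n))-T_\vartheta(U_n(\cX_n))\big|^2\leq C_0\vartheta^2\frac{(\ln J+1)K}{J}+3\Lambda^2\,\E|(Q^*-\vartheta)^+|^2+3\varepsilon.
\]
\end{enumerate}
Moreover, for all $J\in\N$ and $\vartheta\in(0,\infty)$, the total error satisfies
\begin{equation}
\label{Total}
\begin{aligned}
&\max_{0\leq n<N}\E\big|u(t_n,X_{t_n})-T_\vartheta(U_n(\cX_n))\big|^2\\
&\qquad\leq\frac{\overline C}{\vartheta^{q-2}}\E[\wt{\xi}^q]+4\widehat C\,\E[\wt{\xi}^2]\,\fe+2C_0\vartheta^2\frac{(\ln J+1)K}{J}+4\varepsilon.
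\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
\label{RemMain}
\hfill
\begin{enumerate}
\item The constants $\widehat C,\overline C$ depend on the same parameters as in \cite{NSW}, but their formulas differ. The discretization term in \cite{NSW} carries a further factor $d^p$, which is not needed.
\item The width $K_\varepsilon$ is independent of $J$ and $\vartheta$. As in \cite{NSW}, it depends on the equation and its discretization, and no upper bound for it is claimed. We use this freedom: we take $K_\varepsilon\geq\exp(\Lambda^2N^2)$, so that $\ln J$ absorbs the accumulation of statistical errors over the $N$ steps.
\item That lower bound serves only to reach the form \eqref{Total} and is not needed for convergence. For \emph{all} $K,J\in\N$, Propositions~\ref{PropDisc} and \ref{PropGen} give \eqref{Total} with its last two terms replaced by
\[
\Lambda^2N^2\big(100\,\vartheta^2K/J+16\,\alpha_K^2\big),
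\]
where $\alpha_K\to0$ is the best approximation error defined in \eqref{Alpha}.
\end{enumerate}
\end{remark}

We obtain the corrected form of the convergence result \cite[Corollary~3.13]{NSW}.

\begin{corollary}
\label{CorMain}
Let Assumptions~\ref{AssCoef} and \ref{AssNet} hold, and let $\widetilde\varepsilon\in(0,1)$. Then $\vartheta,N,\delta,\cM,K,J$ can be chosen, in this order, so that
\[
\max_{0\leq n<N}\E\big|u(t_n,X_{t_n})-T_\vartheta(U_n(\cX_n))\big|^2\leq\widetilde\varepsilon.
\]
\end{corollary}

\section{\textbf{Counterexamples}}
\label{SecEx}

This section is not used in the proofs. In all three examples, $d=T=L=p=1$, the data $f,\mu,\eta,\nu$ vanish, and $(A_1,B_1)$ is standard normal. All hypotheses of \cite[Theorem~3.12]{NSW} hold, with zero data in the other dimensions.

\subsection{The untruncated output}
The total error bound in \cite{NSW} has $U_n$ in place of $T_\vartheta(U_n)$. Take $\sigma=0$, $g=1$, $\rho(s)=s^+$, and $\xi$ standard normal. Then $u=1$, each path $\cX^j$ stays at its initial value $\xi^j$, and all responses at step $N-1$ equal $1\wedge\vartheta$. Put $x_*:=B_1/A_1$ and consider the event of positive probability on which
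\[
A_1,B_1>0,\qquad A_k<0<B_k\ \ (2\leq k\leq K),\qquad 0<\xi^j<x_*\ \ (2\leq j\leq J),\qquad \xi^0>x_*+1.
\]
If also $\xi^1>x_*$, then neurons $2,\dots,K$ vanish at all the points $\xi^j$, and the first neuron vanishes at every training point except $\xi^1$. Hence every minimizer in \eqref{LS} gives
\[
U_{N-1}(\xi^0)=(1\wedge\vartheta)\,\frac{\xi^0-x_*}{\xi^1-x_*}\geq\frac{1\wedge\vartheta}{\xi^1-x_*}.
\]
Integrating over $\xi^1$ yields $\E|1-U_{N-1}(\cX_{N-1})|^2=\infty$ for all $N,K,J,\vartheta$. This includes training without truncation ($\vartheta=\infty$), so \cite[Corollary~3.13]{NSW} also needs correction (a).

\subsection{Heavy-tailed initial values}
Take $\sigma=0$, $g=1$, $\rho(s)=s^2\cos s$, $\gamma=q=3$, and let $\xi$ have a density proportional to $(1+|x|)^{-5}$. Then $\cV_n=1$ and
\[
U(y,x)=x^2P(x)+O(1+|x|),\qquad P(x):=\sum_{k=1}^Ky_kA_k^2\cos(A_kx-B_k).
\]
Almost surely the $|A_k|$ are distinct and nonzero. Then $P^2$ equals $\frac12\sum_ky_k^2A_k^4$ plus cosines of nonzero frequency, so $\int_1^\infty P(x)^2x^{-1}\,dx=\infty$ unless $y=0$. Thus zero is the only network that is square integrable under the law of $\xi$. The error in Theorem~\ref{ThmMain}~\ref{Main2} is therefore at least $1$ for every readout determined by the hidden layer, which is the kind of readout used in the proof in \cite{NSW}.

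\subsection{The tail term in the generalization error}
In \cite[Theorem~3.12~(iii)]{NSW}, the last two terms of Theorem~\ref{ThmMain}~\ref{Main3} are replaced by $8\E[v^2\mathbf{1}_{\{|v|>\vartheta\}}]$, where $v:=U(Y_n,\cX_n)\in L^2(\mathbb{P})$ is chosen before $J$ and $\vartheta$. Take $N=1$, $\xi=0$, $\sigma=1$, $g(x)=x^+$, and $\rho=\tanh$. Then $U_0(0)$ is the average of the responses and tends to $\kappa_\vartheta:=\E[W_1^+\wedge\vartheta]$ as $J\to\infty$. The printed bound would give
\[
\E|T_\vartheta(v)-\kappa_\vartheta|^2\leq8\E[v^2\mathbf{1}_{\{|v|>\vartheta\}}]\qquad\text{for all }\vartheta>0.
\]
Letting $\vartheta\to\infty$ forces $v=\kappa_\infty=(2\pi)^{-1/2}$ almost surely. Then $\vartheta=1$ gives $\kappa_1=\kappa_\infty$, which is false.

\section{\textbf{Proof of results}}
\label{SecProof}

The hypotheses of Theorem~\ref{ThmMain} are in force throughout. Let $(\cF_t)$ be the augmented filtration generated at time $t$ by $\xi$, by $W$ and $\pi$ up to $t$, and by the $Z_{n,i}$ with $t_{n+1}\leq t$. Write $\E_t:=\E[\,\cdot\,|\cF_t]$, $S_t:=u(t,X_t)$, and $F_t:=f(t,X_t,S_t)$. By \eqref{FK} and the Markov property,
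\begin{equation}
\label{BSDE}
S_t=\E_t\Big[g(X_T)+\int_t^TF_s\,ds\Big].
\end{equation}
We use repeatedly that $v\mapsto\Phi^\vartheta_n(x,v)$ is $\lambda$-Lipschitz.

\subsection{Auxiliary results for SDEs}

\begin{lemma}
\label{LemMom}
For $a\in\{2,q\}$, put $c_a:=\exp(a(1+\ell)^aT)$ and $m_a:=c_a\|\wt{\xi}\|_a$. Then
\begin{equation}
\label{Mom}
\sup_{t\leq T}\|\wt{X_t}\|_a\leq m_a,\qquad\|g(X_T)\|_a+\int_0^T\|F_s\|_a\,ds\leq2\ell\Lambda m_a.
\end{equation}
Moreover, $|\cX_n|$, $|\cX_n|^\gamma$, and $\cV^\vartheta_n(\cX_n)$ belong to $L^2(\mathbb{P})$ for all $n$ and $\vartheta\in[0,\infty]$.
\end{lemma}

\begin{proof}
The gradient of $G(x):=\wt{x}^a$ has norm at most $a\wt{x}^{a-1}$, and its Hessian has operator norm at most $a^2\wt{x}^{a-2}$. Also $\wt{x+\theta\eta_t(x,z)}\leq(1+\ell)\wt{x}$ for $\theta\in[0,1]$. By Taylor's formula, the generator of \eqref{SDE} applied to $G$ is at most
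\[
\big(a\ell+\tfrac12a^2(1+\ell)^{a-2}\ell^2\big)G\leq a^2(1+\ell)^aG.
\]
By It\^o's formula, $\exp(-a^2(1+\ell)^at)G(X_t)$ is a nonnegative local supermartingale, hence a supermartingale. This gives the first bound.

The function $\varphi(t):=\|g(X_T)\|_a+\int_t^T\|F_s\|_a\,ds$ is finite because $u$ grows at most linearly. We have $|F_s|\leq\ell\wt{X_s}/T+\ell|S_s|$, and $\|S_s\|_a\leq\varphi(s)$ by \eqref{BSDE}. Thus $\varphi(t)\leq2\ell m_a+\ell\int_t^T\varphi(s)\,ds$, and Gr\"onwall's lemma gives the second bound.

Finally, $\eta$ is bounded, so \eqref{Euler} gives, for some finite $C$,
\[
\wt{\cX_{n+1}}\leq C\wt{\cX_n}\big(1+|W_{t_{n+1}}-W_{t_n}|+\pi(E_\delta\times(t_n,t_{n+1}])\big).
\]
The last factor is independent of $\cX_n$ and has all moments. Hence $\cX_n$ has every moment that $\xi$ has. The claim for $\cV^\vartheta_n(\cX_n)$ follows from \eqref{DP} by backward induction.
\end{proof}

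\begin{lemma}
\label{LemEuler}
Put $c:=\max\{1+T,L,L_1+L_2,C_\eta\}$ and $\widetilde C:=(10c^3e^{8c^3})^{1/2}$. Then $\|X_s-\cX_n\|\leq\widetilde Cm_2\sqrt{\fe}$ whenever $|s-t_n|\leq h$.
\end{lemma}

\begin{proof}
Write $\omega:=m_2^2\fe$ and $d_n:=\|X_{t_n}-\cX_n\|$, and note that $h\leq c\fe$. If a predictable triple $\psi$ is integrated against $(ds,dW,\tilde\pi)$ as in \eqref{SDE}, the result has second moment at most $c\int\|\psi_s\|^2\,ds$, by the Cauchy--Schwarz inequality and the It\^o isometry. In particular,
\begin{equation}
\label{Incr}
\|X_s-X_t\|^2\leq c^3\omega\qquad\text{for }|s-t|\leq h.
\end{equation}
Let $\beta_\delta$ be $\beta$ with $\eta$ replaced by $\eta\mathbf{1}_{E_\delta}(z)$. Then $\cX_{k+1}-\cX_k$ is the integral of $\beta_\delta(t_k,\cX_k)$ over $(t_k,t_{k+1}]$ plus the Monte Carlo error $\zeta_k$ of the compensator. The $\zeta_k$ are martingale differences. Since $\nu(E_\delta)/\cM\leq C_\eta d^p\delta^{-2}/\cM\leq\min\{1,c\fe\}$,
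\[
\|\zeta_k\|^2\leq h^2\frac{\nu(E_\delta)}{\cM}L\|\wt{\cX_k}\|^2\leq h(2c^3\omega+2c^2d_k^2).
\]
For $s\in[t_k,t_{k+1}]$, we remove the small jumps, change the time, and change the position, which gives
\[
\|\beta(s,X_s)-\beta_\delta(t_k,\cX_k)\|\leq\sqrt{c\omega}+c\sqrt\omega+\sqrt c\,\big(\sqrt{c^3\omega}+d_k\big)\leq3c^2\sqrt\omega+\sqrt c\,d_k.
\]
Therefore
\[
d_n^2\leq2ch\sum_{k<n}(18c^4\omega+2cd_k^2)+2\sum_{k<n}\|\zeta_k\|^2\leq8c^2h\sum_{k<n}(5c^3\omega+d_k^2).
\]
The discrete Gr\"onwall lemma yields $5c^3\omega+d_n^2\leq5c^3e^{8c^3}\omega$. Combine this with \eqref{Incr}.
\end{proof}

\subsection{Time discretization and truncation}
The next lemma compares \eqref{DP} with any approximate solution of the untruncated recursion.

\begin{lemma}
\label{LemStab}
Let $R_n,r_n\in L^2(\mathbb{P})$ be $\cF_{t_n}$-measurable, let $\Gamma\in L^2(\mathbb{P})$, and put $Q_n:=R_n+hf(t_n,\cX_n,R_n)+r_n$. Suppose that $R_{n-1}=\E_{t_{n-1}}Q_n$ and $|Q_n|\leq\E_{t_n}\Gamma$ for $1\leq n\leq N$. Then, for $0\leq n\leq N$ and $\vartheta\in(0,\infty]$,
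\[
\|\cV^\vartheta_n(\cX_n)-R_n\|\leq\Lambda\Big(\|g(\cX_N)-R_N\|+\sum_{k=1}^N\|r_k\|+\|(\Gamma-\vartheta)^+\|\Big).
\]
\end{lemma}

\begin{proof}
All real $a,b$ satisfy $|T_\vartheta(a)-b|\leq\max\{|a-b|,|b|-\vartheta\}$. Hence $D_n:=|\cV^\vartheta_n(\cX_n)-R_n|$ obeys
\[
D_{n-1}\leq\E_{t_{n-1}}\max\big\{\lambda D_n+|r_n|,\ \E_{t_n}(\Gamma-\vartheta)^+\big\}.
\]
Bounding the two entries of the maximum separately, we obtain by backward induction
\[
D_n\leq\lambda^{N-n}\,\E_{t_n}\Big[D_N+\sum_{k>n}|r_k|+(\Gamma-\vartheta)^+\Big].
\]
Now take norms.
\end{proof}

The constants of Theorem~\ref{ThmMain} are
\begin{equation}
\label{Constants}
\widehat C:=\Lambda^2c_2^2\big(2\ell T^{-1/2}\widetilde C+\ell T^{3/2}+4LT\Lambda\big)^2,\qquad\overline C:=4\Lambda^2(2\ell\Lambda c_q)^q.
\end{equation}

\begin{proposition}
\label{PropDisc}
For $0\leq n\leq N$ and $\vartheta\in(0,\infty]$,
\[
\|u(t_n,X_{t_n})-\cV^\vartheta_n(\cX_n)\|\leq\big(\widehat C\,\E[\wt{\xi}^2]\,\fe\big)^{1/2}+\tfrac12\big(\overline C\vartheta^{2-q}\,\E[\wt{\xi}^q]\big)^{1/2}.
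\]
\end{proposition}

\begin{proof}
We apply Lemma~\ref{LemStab} with
\[
R_n:=S_{t_n},\qquad r_n:=\int_{t_{n-1}}^{t_n}\big(F_s-f(t_n,\cX_n,S_{t_n})\big)\,ds,\qquad\Gamma:=|g(X_T)|+\int_0^T|F_s|\,ds.
\]
Its hypotheses hold because $Q_n=\E_{t_n}[g(X_T)+\int_{t_{n-1}}^TF_s\,ds]$ by \eqref{BSDE}. By \eqref{Mom},
\[
\|(\Gamma-\vartheta)^+\|^2\leq\vartheta^{2-q}\,\E[\Gamma^q]\leq\vartheta^{2-q}(2\ell\Lambda m_q)^q,
\]
which gives the second term of the claim.

By \eqref{BSDE}, $M_t:=S_t+\int_0^tF_s\,ds$ is a martingale with $|M_T|\leq\Gamma$. Its increments are orthogonal, so $\sum_n\|M_{t_n}-M_{t_{n-1}}\|\leq\sqrt N\|\Gamma\|$. Consequently,
\[
\sum_{n=1}^N\ \sup_{t_{n-1}\leq s\leq t_n}\|S_s-S_{t_n}\|\leq\sqrt N\|\Gamma\|+\int_0^T\|F_s\|\,ds\leq4\ell\Lambda m_2\sqrt N.
\]
The Lipschitz condition on $f$ and Lemma~\ref{LemEuler} now give
\[
\sum_{n=1}^N\|r_n\|\leq\ell T\sqrt h+\ell T^{-1/2}\widetilde Cm_2\sqrt\fe+4L\Lambda m_2h\sqrt N.
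\]
Likewise, $\|g(\cX_N)-R_N\|\leq\ell T^{-1/2}\widetilde Cm_2\sqrt\fe$. Since $N^{-1}\leq\fe$ and $m_2\geq1$, these bounds give the first term.
\end{proof}

\subsection{Universal approximation}
Let $\dist_n$ denote distance in $L^2$ of the law of $\cX_n$. By Lemma~\ref{LemMom}, this space contains $\cG_K$ and all $\cV^\vartheta_n$. Put
\begin{equation}
\label{Alpha}
\alpha_K:=\max_{0\leq n<N}\ \sup_{\vartheta\in[0,\infty]}\|\dist_n(\cV^\vartheta_n,\cG_K)\|.
\end{equation}
Solving the normal equations with the pseudoinverse of the Gram matrix gives best readouts $Y^\vartheta_n$, which are measurable functions of the hidden layer. By independence,
\begin{equation}
\label{Best}
\|\cV^\vartheta_n(\cX_n)-U(Y^\vartheta_n,\cX_n)\|\leq\alpha_K.
\end{equation}

\begin{lemma}
\label{LemUAT}
We have $\alpha_K\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Fix $n$, let $\mathsf m$ be the law of $\cX_n$, and write $\rho_{a,b}(x):=\rho(a\cdot x-b)$. For some finite $C$,
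\begin{equation}
\label{Growth}
|\rho_{a,b}(x)|\leq C(1+|a|+|b|)^\gamma(1+|x|)^\gamma.
\end{equation}
We first show that the $\rho_{a,b}$ span a dense subspace of $L^2(\mathsf m)$. As $\rho$ is not a polynomial, its distributional Fourier transform is not supported in $\{0\}$. So there is $\kappa\in C_c^\infty(\R\setminus\{0\};\mathbb{C})$ with $\int\rho(t)\int e^{-ist}\kappa(s)\,ds\,dt=1$. Write a given Schwartz function as $v(x)=\int e^{ia\cdot x}\chi(a)\,da$, and set
\[
\Theta(a,b):=\int_\R e^{isb}|s|^d\chi(sa)\kappa(s)\,ds.
\]
This is a partial Fourier transform of a Schwartz function on $\R^{d+1}$, hence a Schwartz function. Substituting $b=a\cdot x-t$ gives
\[
\iint\rho_{a,b}(x)\Theta(a,b)\,db\,da=\int\rho(t)\int e^{-ist}\kappa(s)\Big(\int e^{isa\cdot x}|s|^d\chi(sa)\,da\Big)ds\,dt=v(x).
\]
By \eqref{Growth} and Fubini's theorem, an element of $L^2(\mathsf m)$ orthogonal to all $\rho_{a,b}$ is thus orthogonal to all Schwartz functions, and so vanishes.

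By \eqref{Growth}, the map $(a,b)\mapsto\rho_{a,b}\in L^2(\mathsf m)$ is continuous. By the full support condition, the sequence $(A_k,B_k)$ is almost surely dense in $\R^{d+1}$. Hence $\bigcup_K\cG_K$ is almost surely dense in $L^2(\mathsf m)$. Since $0\in\cG_K$, dominated convergence gives $\|\dist_n(\cV^\vartheta_n,\cG_K)\|\downarrow0$ for each $\vartheta$. Finally, $\vartheta\mapsto\cV^\vartheta_n(\cX_n)\in L^2(\mathbb{P})$ is continuous on the compact interval $[0,\infty]$, by backward induction in \eqref{DP} and dominated convergence. By Dini's theorem, the convergence is uniform in $\vartheta$.
\end{proof}

\subsection{Generalization error}

\begin{proposition}
\label{PropGen}
For all $K,J\in\N$, $\vartheta\in(0,\infty)$, and $0\leq n<N$,
\[
\|T_\vartheta(U_n(\cX_n))-\cV^\vartheta_n(\cX_n)\|\leq\Lambda N\big(5\vartheta\sqrt{K/J}+2\alpha_K\big).
\]
\end{proposition}

\begin{proof}
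We work in $\R^{J+1}$, with one coordinate for each path $j=0,\dots,J$, including the test path. Let $P_n$ be the orthogonal projection onto $\{(\varphi(\cX^j_n))_j:\varphi\in\cG_K\}$, so that $\Trace P_n\leq K$. Put
\[
\bu_n:=(U_n(\cX^j_n))_j,\qquad\bw_n:=(\cV^\vartheta_n(\cX^j_n))_j,\qquad\bPhi_n(\by):=(\Phi^\vartheta_n(\cX^j_n,\by^j))_j.
\]
Training on all $J+1$ paths would produce the fitted values
\[
\bv_N:=\bu_N=\bw_N,\qquad\bv_n:=P_n\bPhi_{n+1}(\bv_{n+1}).
\]
Let $a_n:=|\bv^0_n-\bw^0_n|$ and $b_n:=|\bu^0_n-\bw^0_n|$ be the errors of the two runs on the test path. Let $\bar a$ and $\bar b$ be their averages over $0\leq n<N$.

\smallskip
\noindent\textit{Step 1: training with the test path.} We have
\[
\bv_n-\bw_n=P_n\big(\bPhi_{n+1}(\bv_{n+1})-\bPhi_{n+1}(\bw_{n+1})\big)+P_n\big(\bPhi_{n+1}(\bw_{n+1})-\bw_n\big)+(P_n\bw_n-\bw_n).
\]
The first term has $L^2(\mathbb{P})$-norm at most $\lambda\|\bv_{n+1}-\bw_{n+1}\|$. Conditionally on the hidden layer and on $(\cX^j_n)_j$, the matrix $P_n$ is fixed. By \eqref{DP}, the coordinates of $\bPhi_{n+1}(\bw_{n+1})-\bw_n$ are then independent and centered, with variance at most $\vartheta^2$. So the second term has norm at most $\vartheta\sqrt K$. The third has norm at most $\alpha_K\sqrt{J+1}$ by \eqref{Best}. Iterating,
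\[
\|\bv_n-\bw_n\|\leq\Lambda N\big(\vartheta\sqrt K+\alpha_K\sqrt{J+1}\big).
\]
The paths are exchangeable. Hence the $J+1$ coordinates of $\bv_n-\bw_n$ have a common law, and so do the diagonal entries of $P_n$. With $H:=\max_{n<N}(P_n)_{00}$, we conclude that
\begin{equation}
\label{Sym}
\|a_n\|\leq\Lambda N\big(\vartheta\sqrt{K/J}+\alpha_K\big),\qquad\E H\leq NK/J.
\end{equation}

\smallskip
\noindent\textit{Step 2: removing the test path.} Let $\by_n$ be the vector $\bPhi_{n+1}(\bu_{n+1})$ with its coordinate $0$ replaced by $\bu^0_n$. The normal equations of \eqref{LS} say that $\by_n-\bu_n$ is orthogonal to the range of $P_n$. Thus $\bu_n=P_n\by_n$, and
\[
\bu_n-\bv_n=P_n\big(\by_n-\bPhi_{n+1}(\bv_{n+1})\big).
\]
In the bracket, coordinates $1,\dots,J$ together have Euclidean norm at most $\lambda|\bu_{n+1}-\bv_{n+1}|$. Coordinate $0$ has modulus at most $b_n+2\vartheta$, because $|\bw^0_n|\leq\vartheta$. The corresponding unit vector $\be_0$ satisfies $|P_n\be_0|^2=(P_n)_{00}\leq H$. Therefore
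\begin{align*}
|\bu_n-\bv_n|&\leq\lambda|\bu_{n+1}-\bv_{n+1}|+\sqrt H\,(b_n+2\vartheta),\\
|\bu^0_n-\bv^0_n|&=|(P_n\be_0)\cdot(\bu_n-\bv_n)|\leq\sqrt H\,|\bu_n-\bv_n|.
\end{align*}
Iterate the first inequality and insert the result into the second. With $s:=2\Lambda NH$, this gives
\begin{equation}
\label{Loop}
b_n\leq a_n+\tfrac s2(\bar b+2\vartheta).
\end{equation}
If $s\leq1$, averaging \eqref{Loop} over $n$ gives $\bar b+2\vartheta\leq2\bar a+4\vartheta$, and hence $b_n\leq a_n+\bar a+2\vartheta s$. Since $|T_\vartheta(\bu^0_n)-\bw^0_n|\leq\min\{b_n,2\vartheta\}$, it follows for every value of $s$ that
\[
|T_\vartheta(\bu^0_n)-\bw^0_n|\leq a_n+\bar a+2\vartheta\sqrt s.
\]
Take norms and use \eqref{Sym}, which also gives $2\|\sqrt s\|\leq2N\sqrt{2\Lambda K/J}\leq3\Lambda N\sqrt{K/J}$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmMain} and Corollary~\ref{CorMain}}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
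Part \ref{Main1} is Proposition~\ref{PropDisc} with $\vartheta=\infty$. By Lemma~\ref{LemUAT}, we can choose $K_\varepsilon\geq\exp(\Lambda^2N^2)$ such that $3\Lambda N\alpha_K\leq\sqrt\varepsilon$ for all $K\geq K_\varepsilon$. Then \ref{Main2} follows from \eqref{Best} with $Y_n:=Y^\infty_n$.

For such $K$ and all $J$, we have
\begin{equation}
\label{Log}
\|T_\vartheta(U_n(\cX_n))-\cV^\vartheta_n(\cX_n)\|\leq5\vartheta\sqrt{(\ln J+1)K/J}+\tfrac23\sqrt\varepsilon.
\end{equation}
Indeed, for $J\leq K$ it suffices to note that the left side is at most $2\vartheta$. For $J>K$, we have $\Lambda N\leq\sqrt{\ln J}$, and Proposition~\ref{PropGen} applies. Adding \eqref{Log} to Proposition~\ref{PropDisc} and using $(x_1+\dots+x_4)^2\leq4\sum_ix_i^2$ proves \eqref{Total}.

For \ref{Main3}, Lemma~\ref{LemStab} with $R_n=\cV_n(\cX_n)$, $r_n=0$, and $\Gamma=Q^*$ gives $\|\cV^\vartheta_n(\cX_n)-\cV_n(\cX_n)\|\leq\Lambda\|(Q^*-\vartheta)^+\|$. Since $|\cV^\vartheta_n|\leq\vartheta$, this and \eqref{Best} imply
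\[
\|T_\vartheta(U(Y_n,\cX_n))-\cV^\vartheta_n(\cX_n)\|\leq\|U(Y_n,\cX_n)-\cV^\vartheta_n(\cX_n)\|\leq\tfrac13\sqrt\varepsilon+\Lambda\|(Q^*-\vartheta)^+\|.
\]
Add \eqref{Log} and use $(x_1+x_2+x_3)^2\leq3\sum_ix_i^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorMain}]
Choose $\vartheta$, and then $N$, $\delta$, and $\cM\geq\delta^{-2}C_\eta d^p$, so that the first two terms in \eqref{Total} are each at most $\widetilde\varepsilon/4$. Take $K:=K_\varepsilon$ with $\varepsilon:=\widetilde\varepsilon/16$. As $K$ does not depend on $J$, the third term is at most $\widetilde\varepsilon/4$ for all large $J$.
\end{proof}

\end{document}
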